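\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Fr}{\mathrm F}
\newcommand{\mm}{\mathsf m}
\newcommand{\Lk}{\mathcal L}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Compressed Sensing with Random Restricted Boltzmann Machine Priors at Every Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study compressed sensing, from noisy Gaussian measurements, of a signal drawn from a generalized restricted Boltzmann machine with proportionally many hidden units. The units have arbitrary laws on $[-1,1]$. The weights are i.i.d.\ Gaussian at any fixed temperature, plus a deterministic matrix of bounded Frobenius norm. We show that the machine splits into states, in each of which it behaves like a factorized prior accompanied by a noisy rank-one matrix. Three results follow. First, the Thouless--Anderson--Palmer (TAP) equations and free energy are asymptotically exact. Second, the mutual information is given by a one-dimensional variational formula in the TAP marginals of the states, and its smallest minimizer bounds the error of every estimator from below. Third, the nested message passing of Tramel \emph{et al.}, given the weights and initialized from a bounded number of example signals, reaches the largest stationary point of this formula. It is therefore asymptotically Bayes-optimal whenever that point is the unique minimizer.
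\end{abstract}

\section{Introduction}

Compressed sensing (CS) asks for a signal of dimension $N$ from $M<N$ linear measurements \cite{Don06}. When the signal has independent coordinates and the measurements are Gaussian, the problem is well understood. Approximate message passing (AMP) \cite{DMM09} follows a scalar recursion \cite{BM11}, and the Bayes risk is the fixed point of that recursion which minimizes an explicit potential \cite{RP19,BMDK20}.

Real signals have dependent coordinates, and one way to capture the dependence is a restricted Boltzmann machine (RBM). An RBM was used for the support in \cite{TDK16}. Tramel, Manoel, Caltagirone, Gabri\'e and Krzakala \cite{TMCGK16} then modeled the signal itself by a \emph{generalized} RBM (GRBM), whose units have arbitrary distributions. They heuristically derived Thouless--Anderson--Palmer (TAP) equations for small, unstructured weights, and nested them inside AMP. Their algorithm reconstructed $K$-sparse images well even for $M<K$. The same equations were used in \cite{TGMCK18} to train GRBMs and to estimate their likelihood. This raises three questions. Is the TAP approximation correct? What is the best error that such a prior allows? Does the nested algorithm attain it?

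The obstacle is that an RBM with random weights is a spin glass. State evolution is known for non-separable denoisers \cite{BMN20,MRB19}, but it does not say whether a given denoiser is optimal. Feed-forward random priors have exact formulas \cite{ALBKZ20}, but they involve no partition function. At high temperature and without fields, a sample from a spin glass can be treated as a planted signal \cite{ACO08,AMS22}. At low temperature this planting fails, and correlated priors have been reported to break replica symmetry even in Bayes-optimal inference \cite{DB26}. The TAP description has been proved at low temperature for mixed $p$-spin models, through the Parisi theory \cite{CP18,AJ19}, and for spherical models \cite{Sub18,Sub21}. The RBM lacks the convexity behind the Parisi formula \cite{Mou21}, and the solution in \cite{CIM25} concerns centered Ising spins.

Here we answer the three questions for bounded units and for weights that are Gaussian up to a perturbation of bounded Frobenius norm. This includes the low-rank-plus-noise ensemble proposed in \cite{DFF18} as a model of trained machines. We assume neither high temperature nor replica symmetry. Theorem~\ref{thm:tap} shows that TAP is exact, Theorem~\ref{thm:alg} gives the error of the algorithm when it is initialized from examples, and Theorem~\ref{thm:limit} gives the information-theoretic limit. The answers are expressed through the TAP marginals of the states of the prior. We do not give these marginals in closed form, but a bounded number of examples suffices to estimate them.

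Everything rests on Lemma~\ref{lem:spike}, a form of planting that holds at every temperature. Given $n$ samples from one state, the weight matrix equals an independent Gaussian matrix, plus one rank-one spike for each \emph{centered} sample, plus a remainder of squared Frobenius norm $o(n)$. Such a remainder is too small to affect most of the samples. The use of many orthogonal samples is inspired by Subag \cite{Sub18}. We obtain states by pinning \cite{Mon08,RT12}, as Coja-Oghlan and Perkins did for sparse graphs \cite{CP19}.

\section{Background}

The machine has visible units $x\in[-1,1]^N$, indexed by $i$, and hidden units $h\in[-1,1]^H$, indexed by $\mu$. We write $\sigma=(x,h)$ and use $j$ for a unit of either layer. The prior and the measurements are
\begin{equation}
P(d\sigma)=\frac1Z\,e^{x^TWh}\prod_jP_j(d\sigma_j),\qquad y=Fx+\sqrt\Delta\,w .
\label{eq:model}
\end{equation}
The following assumptions hold throughout.
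\begin{itemize}
\item The $P_j$ are arbitrary deterministic laws on $[-1,1]$. They may depend on $j$ and $N$.
\item $W=L+G_0$, where $G_0$ has i.i.d.\ $\mathcal N(0,\lambda/N)$ entries and $L$ is deterministic with $\|L\|_\Fr\le C_0$. The squared inverse temperature $\lambda>0$ is fixed and arbitrary.
\item $F\in\mathbb R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1/N)$ entries and $w$ is standard Gaussian. They are independent of each other and of $(W,\sigma)$, and $\Delta>0$ is fixed.
\item The ratios $\gamma=H/N$ and $\alpha=M/N$ have positive finite limits, denoted by the same letters.
\end{itemize}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d_2$ for the quadratic Wasserstein distance. Constants $C$ depend only on the fixed parameters.

\emph{States.} A \emph{test} consists of a uniform unit $j$ and a uniform threshold $t\in[-1,1]$, and its outcome is $\mathbf 1\{\sigma_j\le t\}$. Fix an integer $k$. Draw a number uniformly from $\{0,\dots,k-1\}$, and then that many independent tests. Their outcomes divide the configurations into at most $2^k$ cells. Let $\omega$ record the tests and the cell containing the signal. The \emph{state} is $P$ conditioned on this cell. We write $\langle\cdot\rangle$ for its expectation and $\nu_j$ for its marginals, and we set
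\[
\bar x=\langle x\rangle,\quad \bar h=\langle h\rangle,\quad u=x-\bar x,\quad v=h-\bar h,\quad
c_v=\frac{\langle|u|^2\rangle}N,\quad c_h=\frac{\langle|v|^2\rangle}H .
\]
The \emph{TAP marginals} of the state are the probability measures
\begin{equation}
\begin{aligned}
Q_i(dx_i)&=z_i^{-1}\exp\{(W\bar h)_i\,u_i+\tfrac12\lambda\gamma c_h\,u_i^2\}\,P_i(dx_i),\\
Q_\mu(dh_\mu)&=z_\mu^{-1}\exp\{(W^T\bar x)_\mu\,v_\mu+\tfrac12\lambda c_v\,v_\mu^2\}\,P_\mu(dh_\mu).
\end{aligned}
\label{eq:Q}
\end{equation}
The TAP equations of \cite{TMCGK16}, with the usual replacement of $W_{i\mu}^2$ by $\lambda/N$, say that $Q_j$ and $\nu_j$ have the same mean and variance. The \emph{TAP free energy} is
\begin{equation}
\Phi=\frac1N\Big(\bar x^TW\bar h+\sum_j\log z_j\Big)-\frac{\lambda\gamma}2c_vc_h .
\label{eq:Phi}
\end{equation}

\emph{The scalar problem.} The \emph{profile} $\Theta$ is the pair of empirical distributions of the $Q_i$ and of the $Q_\mu$. It is a random point of a compact space. Let $I_v(s)$ be the average over $i$ of the mutual information between $X\sim Q_i$ and $\sqrt sX+\mathcal N(0,1)$. Then $\mm_v=2I_v'$ is the average minimum mean-square error (MMSE) \cite{GSV05}. Define $I_h$ and $\mm_h$ likewise. For $0\le e\le\mm_v(0)$, put
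\begin{gather*}
A(e)=\frac\alpha{\Delta+e},\qquad
\kappa(e)=\lambda\gamma\Big[\mm_h(0)-\mm_h\big(\lambda(\mm_v(0)-e)\big)\Big],\\
g(e)=\frac\alpha2\log\Big(1+\frac e\Delta\Big)-\frac12\int_e^{\mm_v(0)}\kappa(e')\,de' .
\end{gather*}
Here $A$ is the signal-to-noise ratio supplied by the measurements, and $\kappa$ is the one supplied by the hidden layer. We have $2g'=A+\kappa$ and $g''<0$. For $s\ge0$, define the potential
\begin{equation}
\Psi_s(e)=I_v\big(s+2g'(e)\big)+g(e)-e\,g'(e).
\label{eq:Psi}
\end{equation}
These functions depend continuously on $\Theta$. Since $\Psi_0'(e)=g''(e)[\mm_v(2g'(e))-e]$, the stationary points of $\Psi_0$ are the solutions of
\begin{equation}
e=\mm_v\big(A(e)+\kappa(e)\big).
\label{eq:fp}
\end{equation}
The signs of $\Psi_0'$ at the two endpoints show that every minimizer solves \eqref{eq:fp}. Let $e_*(\Theta)$ be the smallest minimizer of $\Psi_0$, and $e_{\rm alg}(\Theta)$ the largest solution of \eqref{eq:fp}.

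We do not assume that the profile has a limit. By compactness, every sequence of sizes $N$ has a subsequence along which $\Theta$ converges in law for each $k$. These limits converge in law, along a subsequence of $k$, to some $\Theta_\infty$. We call $\Theta_\infty$ a \emph{limit profile}, and statements about it refer to these subsequences.

\section{Exactness of TAP for a Random GRBM}

\begin{theorem}\label{thm:tap}
For every $\lambda>0$,
\begin{gather}
\lim_{k\to\infty}\limsup_{N\to\infty}\ \E\,\frac1N\sum_jd_2(\nu_j,Q_j)^2=0,\label{eq:tapeq}\\
\lim_{k\to\infty}\limsup_{N\to\infty}\ \E\,\Big|\frac1N\log Z-\Phi\Big|=0.\label{eq:tapfe}
\end{gather}
\end{theorem}

The proofs use a mesh $\varepsilon$ and $n$ \emph{replicas} $\sigma^1,\dots,\sigma^n$, drawn independently from the state. Each $(W,\omega,\sigma^\ell)$ has the law of $(W,\omega,\sigma)$. We write $X=o(1)$ if $\E|X|\to0$ when upper limits are taken in the order
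\[
N\to\infty,\qquad k\to\infty,\qquad n\to\infty,\qquad\varepsilon\to0 ,
\]
and $X=o_P(1)$ for convergence in probability in the same order. The two notions agree when $X$ is bounded by a fixed polynomial in $\|W\|$ and in normalized norms of Gaussian matrices and vectors. This applies to errors and to single-replica log-partition functions divided by $N$.

\subsection{Decorrelation in a state}

We first recall the pinning argument of \cite{Mon08,RT12}. With covariances taken in the state, let
\[
\delta=\frac1{(N+H)^2}\sum_{j,j'}\iint_{[-1,1]^2}\big|\Cov(\mathbf 1\{\sigma_j\le t\},\mathbf 1\{\sigma_{j'}\le t'\})\big|\,dt\,dt' .
\]

\begin{lemma}\label{lem:pin}
$\E\delta\le4/\sqrt k$.
\end{lemma}
\begin{proof}
Let $b,b_1,b_2,\dots$ be the outcomes of independent tests. Conditionally on $W$ and the tests, the chain rule gives $\sum_{l=0}^{k-1}I(b;b_{l+1}\mid b_1,\dots,b_l)\le\log2$. By Pinsker's inequality, the covariance of two fresh outcomes in the state has mean square at most $1/k$.
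\end{proof}

A Lipschitz function is a constant plus an integral of threshold functions. Hence
\begin{equation}
\sum_{j,j'}\big|\Cov(f_j(\sigma_j),f_{j'}(\sigma_{j'}))\big|\le(N+H)^2\delta
\label{eq:cov}
\end{equation}
for all $1$-Lipschitz $f_j$, which may depend on $(W,\omega)$. In particular,
\begin{equation}
\langle(u^1\!\cdot u^2)^2\rangle,\quad\langle(v^1\!\cdot v^2)^2\rangle,\quad\|\langle uv^T\rangle\|_\Fr^2,\quad\Var|u|^2,\quad\Var|v|^2\ \le\ CN^2\delta .
\label{eq:orth}
\end{equation}
Let $U$ and $V$ be the matrices with columns $u^\ell$ and $v^\ell$. Bounding the off-diagonal parts of their Gram matrices in Frobenius norm gives
\begin{equation}
\|U\|^2,\ \|V\|^2\le N(C+\Xi),\qquad\text{where}\quad\E\,\Xi^2\le Cn^2/\sqrt k .
\label{eq:gram}
\end{equation}

\subsection{The weights given the replicas}

Fix a finite $\varepsilon$-net, for $d_2$, of the laws on $[-1,1]$. The \emph{type} of unit $j$ is the pair $(\pi_j,\pi_j')$ of net points nearest to $\nu_j$ and to $Q_j$. The number $\Lambda$ of possible types depends only on $\varepsilon$. Let $\mathcal T$ be the list of all types and $\pi=\bigotimes_j\pi_j$. For a sample $\tilde\sigma=(\tilde x,\tilde h)$ of $\pi$, let $(\tilde u,\tilde v)$ be $\tilde\sigma$ minus the mean of $\pi$. Let $\tilde c_v$ and $\tilde c_h$ be the average variances of $\pi$ in the two layers. The \emph{spikes} are
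\[
S^\ell=\frac\lambda Nu^\ell(v^\ell)^T,\qquad\tilde S^\ell=\frac\lambda N\tilde u^\ell(\tilde v^\ell)^T .
\]

\begin{lemma}\label{lem:spike}
After a random relabeling of the units that preserves layers and types, one can construct a matrix $G$ and configurations $\tilde\sigma^1,\dots,\tilde\sigma^n$ with the following properties.
\begin{enumerate}
\item Given $\mathcal T$, the $\tilde\sigma^\ell$ are i.i.d.\ with law $\pi$. The matrix $G$ has i.i.d.\ $\mathcal N(0,\lambda/N)$ entries and is independent of $(\mathcal T,\tilde\sigma^1,\dots,\tilde\sigma^n)$.
\item $\sum_\ell|\sigma^\ell-\tilde\sigma^\ell|^2=o(nN)$.
\item The remainders $R=W-G-\sum_\ell S^\ell$ and $\tilde R=W-G-\sum_\ell\tilde S^\ell$ satisfy $\|R\|_\Fr^2+\|\tilde R\|_\Fr^2=o(n)$.
\end{enumerate}
\end{lemma}

The relabeling is harmless, because every quantity that we evaluate is invariant under it.

\begin{proof}
\emph{Step 1: the conditional law of the weights.} Write $\underline\sigma=(\sigma^1,\dots,\sigma^n)$, and let $Z_\omega$ be the partition function restricted to the cell. The cell has probability $Z_\omega/Z$, and each replica has normalization $Z_\omega$. So the density of $G_0$ given $(\omega,\underline\sigma)$ is proportional to
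\begin{equation}
\exp\Big\{-\frac N{2\lambda}\Big\|G_0-\frac\lambda N\sum_\ell x^\ell(h^\ell)^T\Big\|_\Fr^2\Big\}\cdot\frac1{Z\,Z_\omega^{\,n-1}} .
\label{eq:cond}
\end{equation}
The gradient of $\log(ZZ_\omega^{n-1})$ with respect to $G_0$ is
\begin{equation}
\int xh^T\,dP+(n-1)\,\bar x\bar h^T+(n-1)\langle uv^T\rangle .
\label{eq:grad}
\end{equation}
The first term does not grow with $n$, and the third is small by \eqref{eq:orth}. We remove the second by a projection.

\emph{Step 2: projection.} Let $\hat x$ and $\hat h$ be the averages of the replicas, and let $\Pi_v$ and $\Pi_h$ project orthogonally to them. The map $\Pi:X\mapsto\Pi_vX\Pi_h$ is an orthogonal projection on matrices, and it depends only on $\underline\sigma$. Since $\hat x-\bar x$ is an average of $n$ independent centered vectors, $\E|\hat x-\bar x|^4\le CN^2/n^2$. The same holds for $h$, so
\begin{equation}
\E\|\Pi(\bar x\bar h^T)\|_\Fr^2\le\E\,|\bar x-\hat x|^2|\bar h-\hat h|^2\le CN^2/n^2 .
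\label{eq:proj}
\end{equation}
Thus the projection of \eqref{eq:grad} has expected squared norm at most $CN^2(1+n^2/\sqrt k)$.

\emph{Step 3: coupling with a Gaussian matrix.} Let $\mathcal G$ be an isotropic Gaussian law of variance $\lambda/N$. The inequalities of Gross \cite{Gro75} and Talagrand \cite{Tal96} state that, for any law $\rho$ with a smooth density,
\[
\mathrm{KL}(\rho\|\mathcal G)\le\frac\lambda{2N}\int\Big|\nabla\log\frac{d\rho}{d\mathcal G}\Big|^2d\rho,\qquad
d_2(\rho,\mathcal G)^2\le\frac{2\lambda}N\,\mathrm{KL}(\rho\|\mathcal G).
\]
Take $\mathcal G$ centered on the range of $\Pi$, and let $X=\Pi\big(G_0-\frac\lambda N\sum_\ell x^\ell(h^\ell)^T\big)$. Apply the first inequality to the law of $X$ given $(\omega,\underline\sigma,G_0-\Pi G_0)$. By \eqref{eq:cond} and Step 2, the expected divergence is at most $CN(1+n^2/\sqrt k)$. By convexity, the bound persists when we condition only on $(\omega,\underline\sigma)$. Conditioning also on $\mathcal T$ raises the expected divergence by $I(X;\mathcal T\mid\omega,\underline\sigma)\le(N+H)\log\Lambda$.

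Now use the second inequality, conditionally on $(\omega,\underline\sigma,\mathcal T)$, to couple $X$ with a sample of $\mathcal G$. Add to this sample an independent Gaussian matrix in the kernel of $\Pi$. The result $G$ has i.i.d.\ $\mathcal N(0,\lambda/N)$ entries, is independent of $(\omega,\underline\sigma,\mathcal T)$, and satisfies
\[
\E\|X-\Pi G\|_\Fr^2\le C(1+\log\Lambda+n^2/\sqrt k).
\]

\emph{Step 4: the remainder.} Since $\Pi_v\hat x=0$ and $\Pi_h\hat h=0$, expanding the spikes gives
\[
\Pi R=\Pi L+(X-\Pi G)-\frac{\lambda n}N\,\Pi(\bar x\bar h^T).
\]
The last term is controlled by \eqref{eq:proj}. The matrix $R-\Pi R$ is a sum of two rank-one matrices, each of norm at most $\|R\|$. By \eqref{eq:gram}, $\|R\|\le\|W\|+\|G\|+\lambda(C+\Xi)$. Altogether,
\[
\E\|R\|_\Fr^2\le C(1+\log\Lambda+n^2/\sqrt k)=o(n).
\]

\emph{Step 5: the independent signals.} Given $\mathcal T$, draw the $\tilde\sigma^\ell$ from $\pi$, independently of everything else. Let $\mathcal J$ be the set of units of one layer and one type. For fixed Lipschitz $f_1,\dots,f_n$, independence of the replicas and \eqref{eq:cov} show that $N^{-1}\sum_{j\in\mathcal J}\prod_\ell f_\ell(\sigma_j^\ell)$ has variance $O(\delta)$ given $(W,\omega)$. Such products span a dense subspace of $C([-1,1]^n)$.

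Classes containing a vanishing fraction of the units can be ignored. In the other classes, as $N\to\infty$ and then $k\to\infty$, the empirical law of $(\sigma_j^1,\dots,\sigma_j^n)_{j\in\mathcal J}$ approaches the average of the $\nu_j^{\otimes n}$. This average is within $\sqrt n\,\varepsilon$, in $d_2$, of the common law $\pi_j^{\otimes n}$. The empirical law of $(\tilde\sigma_j^1,\dots,\tilde\sigma_j^n)_{j\in\mathcal J}$ approaches $\pi_j^{\otimes n}$ by the law of large numbers.

An optimal coupling of the two empirical laws is a permutation of $\mathcal J$. Relabel the machine, the replicas and $G$ by these permutations, which gives 2). The permutations are independent of $G$, which gives 1). Finally,
\[
\|\tilde R-R\|_\Fr\le\frac\lambda N\big(\|U-\tilde U\|_\Fr\|V\|+\|\tilde U\|\,\|V-\tilde V\|_\Fr\big),
\]
and $\tilde U$ also obeys a bound of the form \eqref{eq:gram}. The means of $\nu_j$ and $\pi_j$ differ by at most $\varepsilon$, so 2) implies 3).
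\end{proof}

\subsection{The TAP equations}

\begin{proof}[Proof of \eqref{eq:tapeq}]
We treat the visible layer; the hidden layer is symmetric. Choose a replica uniformly at random and omit its index. Put $\zeta=Wv$, $\tau=\lambda\gamma c_h$ and $\tilde\tau=\lambda\gamma\tilde c_h$. By Lemma~\ref{lem:spike}, $|W(v-\tilde v)|^2=o(N)$ and
\[
\frac1n\sum_\ell|\tilde R\tilde v^\ell|^2\le\frac1n\|\tilde R\|_\Fr^2\,\|\tilde V\|^2=o_P(N).
\]
The $\tilde v^\ell$ are asymptotically orthogonal and independent of $G$. Therefore
\begin{equation}
\big|\zeta-\tilde\tau\tilde u-\sqrt{\tilde\tau}\,\xi\big|^2=o_P(N),
\label{eq:field}
\end{equation}
where $\xi$ is a standard Gaussian vector independent of $(\mathcal T,\tilde\sigma)$.

Fix a Lipschitz function $\varphi$ and let $\chi(t)=(1-|t|)_+$. Let $\theta_i$ be the sign of $\pi_i(\varphi)-\pi_i'(\varphi)$. We evaluate in two ways the average
\[
\Sigma=\frac1N\sum_i\theta_i\,\big(\varphi(x_i)-Q_i(\varphi)\big)\,\chi(\zeta_i)\,e^{-u_i\zeta_i+\tau u_i^2/2}.
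\]
Its terms are bounded Lipschitz functions of their arguments.

Given $(W,\omega,h)$, the $x_i$ are independent. Unless $i$ is tested, the law of $x_i$ is proportional to $e^{x_i(Wh)_i}P_i$, hence to $e^{u_i\zeta_i-\tau u_i^2/2}Q_i$. So all but $k$ of the terms have conditional mean zero, and $\Sigma=o(1)$.

On the other hand, we may substitute \eqref{eq:field} and replace $(x,u,\tau,Q_i)$ by $(\tilde x,\tilde u,\tilde\tau,\pi_i')$, at a cost $o(1)$. A shift of the Gaussian variable gives, for every real $t$,
\[
\E_\xi\Big[\chi\big(\tilde\tau t+\sqrt{\tilde\tau}\,\xi_i\big)\,e^{-\sqrt{\tilde\tau}\,t\xi_i-\tilde\tau t^2/2}\Big]=\E_\xi\,\chi\big(\sqrt{\tilde\tau}\,\xi_i\big)=:\chi_0\ge1/C .
\]
By the law of large numbers, $\Sigma=\chi_0N^{-1}\sum_i|\pi_i(\varphi)-\pi_i'(\varphi)|+o(1)$. Hence $N^{-1}\sum_i|\nu_i(\varphi)-Q_i(\varphi)|=o(1)$. Applying this to finite nets of $1$-Lipschitz functions proves \eqref{eq:tapeq}.
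\end{proof}

\subsection{Partition functions}

We include the measurements now, for use in Section~\ref{sec:limits}. Give each replica independent copies $F^\ell,w^\ell$ of $F,w$ and an independent standard Gaussian $z^\ell\in\mathbb R^N$. For $s\ge0$, let
\begin{equation}
\Lk^\ell(x)=\exp\Big\{-\frac{|F^\ell(x^\ell-x)+\sqrt\Delta\,w^\ell|^2}{2\Delta}-\frac{|\sqrt s\,(x^\ell-x)+z^\ell|^2}2\Big\}.
\label{eq:lik}
\end{equation}
Define $\tilde\Lk^\ell$ in the same way from $\tilde x^\ell$. We also allow the case $\Lk^\ell=\tilde\Lk^\ell\equiv1$.

Let $\En(\sigma;X)=u^TXv-\frac\lambda{2N}|u|^2|v|^2$, and let $\tilde\En$ be the same function with $\sigma$ centered at the mean of $\pi$. Then $e^{\tilde\En(\tilde\sigma;\,\cdot\,)}$ is the density of the law of $G+\tilde S$, given $\tilde\sigma$, with respect to the law of $G$. Put $Y=G+\sum_\ell\tilde S^\ell$ and
\begin{align*}
\mathcal Z^\ell&=e^{-N\Phi}\int e^{x^TWh}\,\Lk^\ell(x)\prod_jP_j(d\sigma_j),\\
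\mathcal Z_1^\ell(X)&=\int e^{\tilde\En(\sigma;X)}\,\tilde\Lk^\ell(x)\,\pi(d\sigma),\\
\mathcal Z_n&=\int\exp\Big\{\tr(\Gamma^TY)-\frac\lambda{2N}\|\Gamma\|_\Fr^2\Big\}\prod_\ell\tilde\Lk^\ell(x_*^\ell)\,\pi(d\sigma_*^\ell).
\end{align*}
In the last line, $\Gamma=\sum_\ell u_*^\ell(v_*^\ell)^T$, with $\sigma_*^\ell$ centered at the mean of $\pi$.

\begin{lemma}\label{lem:comp}
We have
\[
\frac1n\log\mathcal Z_n-o(N)\le\frac1n\sum_\ell\log\mathcal Z^\ell\le\frac1n\sum_\ell\log\mathcal Z_1^\ell(G+\tilde S^\ell)+o(N).
\]
If $\Lk^\ell\equiv1$, the upper bound also holds with $G$ in place of $G+\tilde S^\ell$.
\end{lemma}

\begin{proof}
Let $Q=\bigotimes_jQ_j$ and $D(\sigma)=\frac\lambda{2N}(|u|^2-Nc_v)(|v|^2-Hc_h)$. Expanding $x^TWh$ around $(\bar x,\bar h)$ and using \eqref{eq:Q}--\eqref{eq:Phi} gives the exact identity
\begin{equation}
\mathcal Z^\ell=\int e^{\En(\sigma;W)+D(\sigma)}\,\Lk^\ell(x)\,Q(d\sigma).
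\label{eq:center}
\end{equation}

\emph{Replacing $Q$ by $\pi$.} By \eqref{eq:tapeq}, $\eta=N^{-1}\sum_jd_2(Q_j,\pi_j)^2=o(1)$. Under the product of the optimal couplings, Chernoff's bound gives
\[
\Pr(|\sigma-\sigma'|^2>\beta N)\le\exp\{-t\beta N+e^{4t}\eta N\}\qquad(t,\beta>0).
\]
Let $f$ be $C_1\sqrt N$-Lipschitz on the cube, so that its oscillation is at most $C_2N$. Take $t=(C_2+1)/\beta$. As soon as $e^{4t}\eta\le1$, we obtain $\int e^fdQ\le2e^{C_1\sqrt\beta N}\int e^fd\pi$, and the same with $Q$ and $\pi$ exchanged. As $\beta$ is arbitrary, replacing $Q$ by $\pi$ changes the single-replica log-partition functions below by $o(N)$. So does replacing $(\En,S^\ell,\Lk^\ell)$ by $(\tilde\En,\tilde S^\ell,\tilde\Lk^\ell)$, on average over $\ell$. Indeed, by Lemma~\ref{lem:spike} this changes the exponent by $o(N)$ uniformly on the cube.

\emph{Lower bound.} Make these replacements in \eqref{eq:center} and take the product over $\ell$. By Jensen's inequality, the logarithm of the product is at least $\log\mathcal Z_n$ plus the average of
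\[
\tr(\Gamma^T\tilde R)+\frac\lambda{2N}\sum_{\ell\ne\ell'}(u_*^\ell\cdot u_*^{\ell'})(v_*^\ell\cdot v_*^{\ell'})+\sum_\ell D(\sigma_*^\ell)
\]
under the Gibbs measure of $\mathcal Z_n$. This measure is the posterior of $(\tilde\sigma^\ell)_\ell$ given $Y$ and their measurements. Averaged over these data, the $\sigma_*^\ell$ are therefore i.i.d.\ with law $\pi$. In particular $\E\|\Gamma\|_\Fr^2\le CnN^2$, so the first term is $o(nN)$ by the Cauchy--Schwarz inequality. The second has expected absolute value $O(n^2)$, and the third is $o(nN)$ by the law of large numbers.

\emph{Upper bound.} Restrict the integral \eqref{eq:center} to the cell. Its logarithm decreases by a quantity whose expectation is a conditional entropy of the cell, hence at most $k\log2$. Let $\sigma_\circ^\ell$ be a sample from the restricted Gibbs measure, which is the posterior of $\sigma^\ell$ within the state. By Jensen's inequality, the restricted log-partition function is at most
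\[
\log\int e^{\En(\sigma;G+S^\ell)}\,\Lk^\ell(x)\,Q(d\sigma)
\]
plus the posterior average of
\[
(u_\circ^\ell)^TR\,v_\circ^\ell+\sum_{\ell'\ne\ell}(u_\circ^\ell)^TS^{\ell'}v_\circ^\ell+D(\sigma_\circ^\ell).
\]
Given $(W,\omega)$, the pairs $(\sigma^\ell,\sigma_\circ^\ell)$ are independent, and $\sigma_\circ^\ell$ has the law of the state. By \eqref{eq:orth}, the last two terms are $o(N)$, and
\[
\E\Big\|\sum_\ell u_\circ^\ell(v_\circ^\ell)^T\Big\|_\Fr^2\le CN^2(n+n^2/\sqrt k).
\]
So the first terms sum to $o(nN)$, again by Cauchy--Schwarz. The replacements above finish the proof. If $\Lk^\ell\equiv1$, then $\sigma_\circ^\ell$ is also conditionally independent of $\sigma^\ell$, and $S^\ell$ can be treated like the other spikes.
\end{proof}

\begin{proof}[Proof of \eqref{eq:tapfe}]
Take $\Lk^\ell\equiv1$, so that $\log\mathcal Z^\ell=\log Z-N\Phi$. Given $\mathcal T$, the quantity $\mathcal Z_n$ is the likelihood ratio of the law of $Y$ to the law of $G$, evaluated at $Y$. Hence $\E[1/\mathcal Z_n]=1$, and the negative part of $\log\mathcal Z_n$ has expectation at most $1$. Likewise $\E\,\mathcal Z_1^\ell(G)=1$, so the positive part of $\log\mathcal Z_1^\ell(G)$ has expectation at most $1$. Now apply Lemma~\ref{lem:comp}.
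\end{proof}

\section{Implementation}

For a law $p$ and a function $f$, let $\mathcal M[p,f]$ be the mean and variance of the law proportional to $e^fp$. The procedure below is the nested iteration of \cite{TMCGK16}, with scalar variances and no damping. The one substantial change is that the inner loop starts from a state.

\medskip
\noindent\textbf{Algorithm 1.} The input is $y$, $F$, $W$, the unit laws and parameters, the values $(\bar x,\bar h,c_v,c_h)$, and integers $T\le T'$. Set $a=\bar x$, $e=c_v$ and $r=0$. Repeat the following $T$ times, and return $a$.
\begin{enumerate}
\item \emph{Outer step.} Set $r\gets(y-Fa+er)/(\Delta+e)$, $A\gets\alpha/(\Delta+e)$ and $B\gets Aa+F^Tr$.
\item \emph{Reinitialization.} Set $(a,b,e_h)\gets(\bar x,\bar h,c_h)$.
\item \emph{Inner loop.} Repeat $T'$ times:
\begin{align*}
(a_i,c_i)&\gets\mathcal M\big[P_i,\ B_ix-\tfrac12Ax^2+(Wb)_i\,x+\tfrac12\lambda\gamma e_h(x-a_i)^2\big],&e&\gets\tfrac1N\textstyle\sum_ic_i,\\
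(b_\mu,c_\mu)&\gets\mathcal M\big[P_\mu,\ (W^Ta)_\mu\,h+\tfrac12\lambda e\,(h-b_\mu)^2\big],&e_h&\gets\tfrac1H\textstyle\sum_\mu c_\mu.
\end{align*}
\end{enumerate}

Its error is predicted by a scalar recursion. Put $e^0=\mm_v(0)$. Given $e^t$, set
\begin{equation}
f_0=\mm_v(0),\qquad f_{l+1}=\mm_v\big(A(e^t)+\kappa(f_l)\big),\qquad e^{t+1}=f_{T'} .
\label{eq:se}
\end{equation}
An \emph{example} is the visible part of an independent sample of $P$. We count integrating or sampling a tilted unit law as one operation.

\begin{theorem}\label{thm:alg}
The following hold for every $\lambda>0$.
\begin{enumerate}
\item Started from the state of the signal, Algorithm 1 satisfies
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\ \E\,\Big|\frac1N|x-a|^2-e^T(\Theta)\Big|=0 .
\]
Moreover, $e^T(\Theta)\to e_{\rm alg}(\Theta)$ as $T\to\infty$, for every profile $\Theta$.
\item Fix a limit profile $\Theta_\infty$ and $\eta>0$. There is a decoder that uses $y$, $F$, the machine's parameters and a number of examples independent of $N$, takes $O(N^2)$ operations, and has
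\[
\limsup_N\frac1N\E|x-\hat x|^2\le\E\,e_{\rm alg}(\Theta_\infty)+\eta .
\]
\item For every $\eta>0$, the machine's parameters, a number of examples independent of $N$ and $O(N^2)$ operations suffice to estimate $N^{-1}\log Z$ within $\eta$, with probability at least $1-\eta$ for large $N$.
\end{enumerate}
\end{theorem}

We use state evolution in the following form \cite{BM11,JM13,GB23}. Consider boundedly many products with independent i.i.d.\ Gaussian matrices of proportional dimensions, or with their transposes. Each output is the product minus its Onsager term. Each input is a coordinatewise Lipschitz function of earlier outputs and of side variables, which are independent of the matrices and whose empirical law converges in $d_2$. Then the joint empirical law of side variables and outputs converges in $d_2$, in probability. In the limit the outputs are centered, jointly Gaussian and independent of the side variables. Two outputs of the same matrix, in the same direction, have covariance equal to the limit of the entry variance times the inner product of their inputs. All other pairs are independent.

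\begin{proof}
\emph{Step 1: centering.} Write $a'=a-\bar x$ and $b'=b-\bar h$. By \eqref{eq:Q}, the two inner updates compute the moments of $Q_i$ and $Q_\mu$ tilted, respectively, by the exponents
\begin{equation}
\begin{gathered}
B_ix_i-\tfrac12Ax_i^2+(Wb'-\lambda\gamma e_ha')_i\,u_i-\tfrac12\lambda\gamma(c_h-e_h)u_i^2,\\
(W^Ta'-\lambda eb')_\mu\,v_\mu-\tfrac12\lambda(c_v-e)v_\mu^2 .
\end{gathered}
\label{eq:centeredamp}
\end{equation}
Each inner loop starts from $a'=0$ and $b'=0$. The $\ell$th \emph{true run} is the algorithm applied to the measurements of $x^\ell$. The $\ell$th \emph{ideal run} uses \eqref{eq:centeredamp} with signal $\tilde x^\ell$, with $G+\tilde S^\ell$ in place of $W$, and with $\pi$ and its moments in place of $Q$ and $(\bar x,\bar h,c_v,c_h)$.

\emph{Step 2: the ideal runs.} Condition on $\mathcal T$. By compactness we may assume that the type frequencies converge. The derivative of a tilted mean with respect to its linear coefficient is the tilted variance. So the corrections in \eqref{eq:centeredamp} and in the outer step are exactly the Onsager terms.

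Apply state evolution to the $n$ ideal runs together, by induction on the steps. The empirical scalars can be replaced by their limits, because the updates are Lipschitz in them. The spike contributes $\tilde S^\ell b'=(\lambda\,\tilde v^\ell\!\cdot b'/N)\,\tilde u^\ell$, a convergent multiple of a side variable. The induction hypothesis is that, in each run and in the limit,
\begin{equation}
\frac{|a'|^2}N=\frac{a'\cdot\tilde u}N=\tilde c_v-e,\qquad\frac{|b'|^2}H=\frac{b'\cdot\tilde v}H=\tilde c_h-e_h ,
\label{eq:nishi}
\end{equation}
and that centered iterates of different runs are orthogonal.

Under this hypothesis, a visible unit receives the two fields
\[
A\tilde x_i+\sqrt A\,\xi\qquad\text{and}\qquad\kappa\tilde u_i+\sqrt\kappa\,\xi',\qquad\kappa=\lambda\gamma(\tilde c_h-e_h),
\]
where $\xi,\xi'$ are independent standard Gaussians. A hidden unit receives a field of the same form, with parameter $\lambda(\tilde c_v-e)$. The updates are thus posterior means in scalar Gaussian channels. The tower property then gives \eqref{eq:nishi} at the next step, and the errors follow \eqref{eq:se} for the profile of $\pi$.

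The Gaussian fields of different runs are uncorrelated, by the orthogonality hypothesis and the independence of the $F^\ell$. At a unit of given type, the runs are therefore independent in the limit. Each centered iterate has mean zero, being the posterior mean of a centered variable. So it is asymptotically orthogonal to the centered iterates and centered signals of all other runs. This closes the induction.

\emph{Step 3: the true runs.} Let $p^\ell$ be the vector $b'$ of the $\ell$th ideal run at a given step. Then
\[
(W-G-\tilde S^\ell)p^\ell=\tilde Rp^\ell+\sum_{\ell'\ne\ell}\tilde S^{\ell'}p^\ell .
\]
By Step 2, the sum has norm $o_P(\sqrt N)$, and the matrix with columns $p^\ell$ has squared operator norm at most $CN$ with probability tending to one. On that event, $n^{-1}\sum_\ell|\tilde Rp^\ell|^2\le CN\|\tilde R\|_\Fr^2/n=o(N)$. The same holds for products with $W^T$.

Tilted means and variances on $[-1,1]$ are Lipschitz in the two coefficients of the tilt. For bounded coefficients they are also uniformly continuous in the underlying law. The coefficients have bounded mean square, and $\|W\|$ and $\|F^\ell\|$ are bounded with high probability. By \eqref{eq:tapeq}, Lemma~\ref{lem:spike} and induction on the steps, the true and ideal iterates are within squared distance $o_P(N)$, on average over $\ell$. Each true run has the law of the actual problem, and $e^T$ is continuous in the profile. This proves the limit in 1).

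\emph{Step 4: the fixed point.} Let $\bar e_t$ be the iterates of the nondecreasing map in \eqref{eq:fp}, started from $\mm_v(0)$. They decrease to $e_{\rm alg}$. By monotonicity, every term of \eqref{eq:se} is at least $e_{\rm alg}$, and $f_l$ is nonincreasing in $l$. If $e^t\le\bar e_t$ and $t<T'$, then $f_l\le\bar e_l$ for $l\le t+1$, so $e^{t+1}\le\bar e_{t+1}$. Hence $e_{\rm alg}\le e^T\le\bar e_T$, which completes 1).

\emph{Step 5: states from examples.} Choose $T=T'$ so that $\E e^T(\Theta_\infty)$ is close to $\E e_{\rm alg}(\Theta_\infty)$, and then choose $k$ large. Draw the tests and take $n_0$ examples. Complete each example by sampling $h$ from the product law $P(dh\mid x)$. In every occupied cell, estimate $(\bar x,\bar h,c_v,c_h)$ by empirical averages. By exchangeability, the cell of the signal holds fewer than $\sqrt{n_0}$ examples with probability at most $2^k(\sqrt{n_0}+1)/n_0$. Otherwise the normalized root-mean-square error of the estimates is $O(n_0^{-1/4})$. By the Lipschitz bounds above, this has an arbitrarily small effect on the output when $n_0$ is large.

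Set aside $\lceil\sqrt N\rceil$ measurements, and run Algorithm 1 on the others from every occupied cell. For each of the at most $2^k$ outputs $a$, the mean squared residual on the reserved measurements is $\Delta+|x-a|^2/N+o_P(1)$. Returning the output with the smallest residual proves 2).

For 3), evaluate \eqref{eq:Phi} at the estimates from the cell of the first example. When $\|W\|$ is bounded, $\Phi$ is Lipschitz in $(\bar x/\sqrt N,\bar h/\sqrt N,c_v,c_h)$, so \eqref{eq:tapfe} applies.
\end{proof}

\section{Reconstruction Limits}\label{sec:limits}

For $s\ge0$, let $y_s=\sqrt s\,x+z$ be an additional observation with independent standard Gaussian noise. The CS problem is the case $s=0$. Define
\[
i_N(s)=\frac1NI(x;y,y_s\mid W,F),\qquad
\mathrm{MMSE}_N(s)=\frac1N\E\big|x-\E[x\mid y,y_s,W,F]\big|^2 .
\]
Given $W$, examples are independent of the signal, so they do not lower this MMSE.

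\begin{theorem}\label{thm:limit}
For every $\lambda>0$ and $s\ge0$,
\begin{equation}
\lim_{k\to\infty}\limsup_{N\to\infty}\Big|\,i_N(s)-\E\min_e\Psi_s(e)\Big|=0 .
\label{eq:mi}
\end{equation}
For every limit profile and every $s>0$,
\begin{equation}
\limsup_N\mathrm{MMSE}_N(s)\le\E\,e_*(\Theta_\infty)\le\liminf_N\mathrm{MMSE}_N(0).
\label{eq:mmse}
\end{equation}
Suppose that $e_*(\Theta_\infty)=e_{\rm alg}(\Theta_\infty)$ almost surely, as happens when \eqref{eq:fp} has a unique solution. Then $\mathrm{MMSE}_N(0)\to\E\,e_*(\Theta_\infty)$, and the decoder of Theorem~\ref{thm:alg} is asymptotically within $\eta$ of the Bayes risk.
\end{theorem}

We first solve the model with one spike. The proof uses the adaptive interpolation of \cite{BM19,BMM17}. A related model, combining regression with a symmetric spike, was solved in \cite{NS24}.

\begin{lemma}\label{lem:ideal}
Let $\pi$ be any deterministic product law on $[-1,1]^{N+H}$, with average variances $c_v,c_h$, and define $\Psi_s$ from its profile. Let $\sigma\sim\pi$ have centered version $(u,v)$, and let $G$ be an independent matrix with i.i.d.\ $\mathcal N(0,\lambda/N)$ entries. Then, as $N\to\infty$ and uniformly in $\pi$,
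\[
\frac1NI\Big(\sigma;\ G+\frac\lambda Nuv^T,\ y,\ y_s\ \Big|\ F\Big)-\frac{\lambda\gamma}2c_vc_h-\min_e\Psi_s(e)\ \longrightarrow\ 0 .
\]
\end{lemma}

\begin{proof}
It suffices to treat an arbitrary sequence of laws $\pi$. For $t\in[0,1]$ and $s_v,s_h\ge0$, suppose that we observe a Poisson number of measurements, with mean $(1-t)M$. Suppose that we also observe each of
\[
\sqrt{\lambda(1-t)/N}\;uv^T,\qquad\sqrt{s_v}\,u,\qquad\sqrt{s_h}\,v
\]
in standard Gaussian noise. Let $N\mathcal I(t,s_v,s_h)$ be the information that these data carry about $\sigma$. One measurement carries bounded information, so the normalized information in the lemma is $\mathcal I(0,s,0)+O(N^{-1/2})$. At the other end, $\mathcal I(1,s_v,s_h)=I_v(s_v)+\gamma I_h(s_h)$.

Let $(u',v')$ be a centered posterior sample. Put $q=\E\,u\cdot u'/N$, $q_h=\E\,v\cdot v'/H$ and $e=c_v-q$.

\emph{Overlap concentration.} We use the following result \cite{BM19,Bar21}. Suppose that a Bayes-optimal model with bounded signal $u$ includes a Gaussian channel of strength $s_v$. Suppose that its log-partition function has variance $o(N^2)$, uniformly for $s_v$ in compact subsets of $(0,\infty)$. Then the integral of $\E(u\cdot u'/N-q)^2$ over $s_v$ in such a subset tends to zero.

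Here the variance is $O(N^{3/2})$. The Gaussian variables contribute $O(N)$, by the Poincar\'e inequality. After averaging over them, the log-partition function is $O(\sqrt N)$-Lipschitz in $\sigma$. Changing $d$ coordinates thus changes it by $O(\sqrt{Nd})$, and concentration of product measures in Hamming distance gives a contribution $O(N^{3/2})$. Finally, one more measurement changes its expectation by $O(1)$, so the Poisson variable contributes $O(N)$.

\emph{Derivatives.} The I-MMSE relation gives $\partial_{s_v}\mathcal I=e/2$ and $\partial_{s_h}\mathcal I=\gamma(c_h-q_h)/2$. We claim that
\begin{equation}
-\partial_t\mathcal I=\frac\alpha2\log\Big(1+\frac e\Delta\Big)+\frac{\lambda\gamma}2(c_vc_h-qq_h)+\mathrm{err},
\label{eq:dt}
\end{equation}
where the error is bounded, and vanishes along any sequence with $N\to\infty$ on which $u\cdot u'/N$ concentrates. The matrix channel contributes $\frac\lambda{2N^2}\E[|u|^2|v|^2-(u\cdot u')(v\cdot v')]$, which gives the second term.

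The measurements contribute $\alpha$ times the information in one fresh measurement, with row $f$. Let $\psi,\psi'$ be independent posterior samples of $x$, minus the posterior mean. The signal and the posterior samples are exchangeable, so concentration gives $|\psi|^2/N-e\to0$ and $\psi\cdot\psi'/N\to0$. Averaging over $f$ shows that the posterior characteristic function of $f\cdot\psi$ approaches that of $\mathcal N(0,e)$ in mean square. Since $\E(f\cdot\psi)^4$ is bounded, the laws approach each other in $d_2$, in probability. Mutual information in Gaussian noise is $d_2$-continuous \cite{WV12}, and here it is at most the variance divided by $2\Delta$. This gives the first term of \eqref{eq:dt}.

\emph{Paths.} Start $(s_v,s_h)$ from $(s,0)$ plus a uniform point of $[\eta,2\eta]^2$. Follow the flow $\dot s_h=\lambda q$, with either $\dot s_v=2g'(e_0)$ for a minimizer $e_0$ of $\Psi_s$, or $\dot s_v=2g'(e)$. The overlap $q$ is smooth and nondecreasing in $s_v$ and $s_h$, and $g'$ is decreasing. Both vector fields therefore have nonnegative divergence. By Liouville's formula, the flows are injective with Jacobian at least $1$. The paths stay in a compact subset of $(0,\infty)^2$. Hence the absolute error in \eqref{eq:dt}, averaged over the starting point and over $t$, tends to zero.

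Along either path the terms in $q_h$ cancel. Let $\bar e=\int_0^1e\,dt$. Up to an error that vanishes on average as $N\to\infty$ and then $\eta\to0$, we obtain
\begin{align*}
\mathcal I(0,s,0)-\frac{\lambda\gamma}2c_vc_h={}&I_v\Big(s+\int_0^1\dot s_v\,dt\Big)+\gamma I_h\big(\lambda(c_v-\bar e)\big)\\
&+\int_0^1\Big[\frac\alpha2\log\Big(1+\frac e\Delta\Big)-\frac{\lambda\gamma}2c_h(c_v-e)-\frac{e\,\dot s_v}2\Big]dt .
\end{align*}
Note that $g(e)=\frac\alpha2\log(1+e/\Delta)+\gamma I_h(\lambda(c_v-e))-\frac{\lambda\gamma}2c_h(c_v-e)$.

On the first path, concavity of the logarithm bounds the right side by $I_v(s+2g'(e_0))+g(\bar e)-\bar e\,g'(e_0)$. This is at most $\Psi_s(e_0)$, because $g$ is concave. On the second path, concavity of $I_v$ and $I_h$ bounds the right side from below by $\int_0^1\Psi_s(e)\,dt\ge\min\Psi_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Use the likelihood \eqref{eq:lik}, and let $b_0=\E\log\Lk^1(x^1)=-(M+N)/2$. Since $\int\Lk^\ell dP=e^{N\Phi}\mathcal Z^\ell/Z$, equation \eqref{eq:tapfe} gives
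\[
N\,i_N(s)=b_0-\E\log\mathcal Z^\ell+o(N).
\]
Condition on $\mathcal T$ and put $b_1=b_0+\frac12\lambda\gamma N\tilde c_v\tilde c_h$. Let $\mathcal I_1$ be the mutual information in Lemma~\ref{lem:ideal}, not normalized. Let $\mathcal I_n$ be the information about $(\tilde\sigma^1,\dots,\tilde\sigma^n)$ contained in $Y$ and in all their observations. Writing out the likelihood ratios gives
\[
\mathcal I_1=b_1-\E[\log\mathcal Z_1^\ell(G+\tilde S^\ell)\mid\mathcal T],\qquad
\mathcal I_n=nb_1-\E[\log\mathcal Z_n\mid\mathcal T].
\]
The signals are independent, and known spikes can be subtracted from $Y$. Hence
\[
\mathcal I_n\le\sum_\ell I\big(\tilde\sigma^\ell;\ \text{data}\ \big|\ (\tilde\sigma^{\ell'})_{\ell'\ne\ell}\big)=n\,\mathcal I_1 .
\]
In expectation, the lower bound of Lemma~\ref{lem:comp} is therefore at least its upper bound, up to $o(N)$. It follows that
\[
i_N(s)=\E\Big[\frac{\mathcal I_1}N-\frac{\lambda\gamma}2\tilde c_v\tilde c_h\Big]+o(1).
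\]
Lemma~\ref{lem:ideal}, \eqref{eq:tapeq} and the continuity of $\min\Psi_s$ in the profile prove \eqref{eq:mi}.

Along the subsequence defining $\Theta_\infty$, we get $i_N(s)\to i(s)=\E\min\Psi_s$. The function $i_N$ is concave, with derivative $\mathrm{MMSE}_N/2$. At a minimizer $e$ of $\Psi_0$, equation \eqref{eq:fp} gives $\partial_s\Psi_s(e)|_{s=0}=e/2$. By the envelope theorem and bounded convergence, $i'(0^+)=\E e_*/2$. For $s>0$, concavity gives
\[
\limsup_N\mathrm{MMSE}_N(s)\le2\,\frac{i(s)-i(0)}s\le\liminf_N\mathrm{MMSE}_N(0).
\]
The middle term increases to $\E e_*$ as $s\downarrow0$, which proves \eqref{eq:mmse}. The last assertion follows from \eqref{eq:mmse} and Theorem~\ref{thm:alg}.
\end{proof}

We can now return to the regime $M<K$. Let every visible law equal $(1-\rho_0)\delta_0+\rho_0\,p$, with $\rho_0$ fixed and $p$ a fixed density on $[-1,1]$. This covers truncated Gauss--Bernoulli units. The fields $W\bar h$ have bounded mean square, so the visible laws of a limit profile are tilts of this law. Let $\rho$ be their average mass away from zero, which is the TAP value of $K/N$.

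\begin{corollary}
Fix a realization of such a limit profile and let $\Delta\to0$. If $\alpha>\rho$, then $e_*\to0$. If $\alpha<\rho$, then $e_*$ stays bounded away from zero, whatever the values of $\lambda$ and $\gamma$.
\end{corollary}
\begin{proof}
For a mixture of an atom and a density, $s$ times the MMSE tends to the weight of the density as $s\to\infty$ \cite{WV11}, and it never exceeds $1$. So $s\,\mm_v(s)\to\rho$, and $I_v(s)/\log s\to\rho/2$. It follows that $\Psi_0(0)/\log(1/\Delta)\to\rho/2$, whereas $\Psi_0(e)/\log(1/\Delta)\to\alpha/2$ uniformly for $e$ bounded away from zero. This proves the first claim.

For the second, put $s=A(e_*)+\kappa(e_*)$. By \eqref{eq:fp}, $s\,\mm_v(s)=se_*\le\alpha+\lambda\gamma e_*$. If $e_*\to0$ along a sequence, then $s\to\infty$, and so $\rho\le\alpha$.
\end{proof}

In this ensemble, the hidden layer thus lowers the error below the line $M=K$, through the term $\kappa$ in \eqref{eq:fp}, but it cannot make that error vanish.

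\section{Conclusion}

For bounded units and Gaussian weights with a bounded perturbation, the TAP treatment of a GRBM prior is correct at every temperature, provided that it is applied within a state. The whole effect of a possible glass phase on CS is contained in the TAP marginals of the states, and boundedly many examples reveal them. Two questions are left open. We do not know whether an efficient decoder can improve on $e_{\rm alg}$ when $e_*<e_{\rm alg}$, a question that already arises for factorized priors. We also do not know whether the examples are necessary at low temperature.

\end{document}
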